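# Wei-Yao-Liu Conjugate Gradient Algorithm with Long Steps for Nonsmooth Convex Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract** Hu, Liu and Wang established global convergence of a Wei-Yao-Liu conjugate gradient algorithm that uses inexact evaluations of the Moreau-Yosida regularization of a convex function. Their steps are capped in terms of a Lipschitz constant. We remove the cap without restarting or truncating the directions, which need not be descent directions. A step of either sign is accepted if it passes a nonmonotone Armijo test with averaging weight below one, and is not too short when the direction is close to steepest descent. If the solution set is nonempty and bounded and the evaluation errors tend to zero, the function values converge to the minimum. Under a checkable accuracy condition, which is void for exact evaluations, a $\delta$-optimal point of such a problem is found in $O(1/\delta)$ iterations. With the monotone test and quadratic growth of condition number $\kappa$, the bound is $O(\kappa\log(1/\delta))$. The analysis also covers the Polak-Ribière-Polyak formula, whose known bound for exact line searches on smooth strongly convex functions it lowers from order $\kappa^2$ to order $\kappa$. An example in $R^3$ shows that the worst-case orders $1/\delta$ and, under quadratic growth on the initial level set, $\kappa$ cannot be reduced, even with exact line searches.

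**Keywords** Nonsmooth convex minimization, Wei-Yao-Liu conjugate gradient algorithm, Moreau-Yosida regularization, Global convergence, Iteration complexity.

## 1. Introduction

Let $f:R^n\to R$ be convex and possibly nondifferentiable. This paper concerns the problem
$$\min_{x\in R^n} f(x)\tag{1}$$
and its Moreau-Yosida regularization
$$\min_{x\in R^n}F(x),\qquad F(x)=\min_{z\in R^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\tag{2}$$
where $\lambda>0$ and the norm is Euclidean. The two problems have the same solutions, and $g=\nabla F$ is Lipschitz continuous. Conjugate gradient methods can therefore be applied to (2), although $F$ and $g$ are usually known only approximately. Yuan, Wei and Li [20] did this with a modified Polak-Ribière-Polyak (PRP) direction. Recently Jauny and Kumar [11] used a truncated parameter and obtained a linear rate for strongly convex $f$. In both papers the direction is altered so that its angle with the negative gradient stays uniformly acute.

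Hu, Liu and Wang [9] keep the Wei-Yao-Liu (WYL) formula [19] and restrict the step instead. Let $g_k^a$ be the approximate gradient at $x_k$, computed with accuracy $\varepsilon_k$, and let $d_k$ be the direction. Their step $\alpha_k$ never exceeds
$$s_k=\frac{1-\xi}{2L}\,\frac{\|g^a_k\|^2}{\|d_k\|^2},\qquad \xi\in(0,1),\tag{3}$$
where $L$ has to satisfy
$$\|g^a_{k+1}-g^a_k\|\le L\|x_{k+1}-x_k\|.\tag{4}$$
Their main result [9, Theorem 3.1] states that $g(x_k)\to0$ and that all accumulation points are optimal, provided that $F$ is bounded below and $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$. No rate is given. The cap (3) again forces a uniformly acute angle, and in general it excludes the line minimizers on which conjugacy depends.

For smooth problems, short steps were used in a similar way by Grippo and Lucidi [7]. The analyses that allow long steps [5, 10, 19] rely on sufficient descent and bounded level sets, and give $\liminf\|g(x_k)\|=0$ without a rate. Complexity bounds have been obtained by adding restarts [2] or by switching to Nesterov's method [12]; the latter hybrid attains the accelerated rate. For an unmodified formula, the closest result known to us is due to Das Gupta, Freund, Sun and Taylor [3]. On a smooth strongly convex function with inverse condition number $q$, they show that PRP with exact line searches contracts the optimality gap by $\big((1-q^2)/(1+q^2)\big)^2$ per iteration. This gives $O(q^{-2}\log(1/\delta))$ iterations.

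Our aim is to show that convexity makes the cap unnecessary. The main results are as follows.

(1) Without (3), (4) or any descent property, the WYL algorithm converges when the solution set is nonempty and bounded and $\varepsilon_k\to0$ (Theorem 3.1). Another case of that theorem yields the theorem of [9] under fewer hypotheses (Corollary 3.1).

(2) Under a checkable accuracy condition, and if the initial level set lies within a finite distance of the solution set, we obtain explicit iteration bounds. They have the same order as those of the gradient method, apart from an additive squared logarithm for nonmonotone searches (Theorem 3.2).

(3) With exact evaluations and exact line searches, WYL and PRP need only $O(q^{-1}\log(1/\delta))$ iterations in the setting of [3] (Theorem 4.1).

(4) For convex problems, the worst-case error of both methods after $N$ exact line searches has exact order $1/N$, measured against the squared radius of the initial level set (Theorems 4.1 and 4.2).

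The idea is that a direction can deteriorate only when the gradient changes substantially, and for convex $F$ an Armijo step pays for such a change by a decrease of the objective. This is a quantitative use of Property (∗) of Gilbert and Nocedal [5]. Averaging over iterations by a logarithmic potential follows the analysis of BFGS by Powell [16] and by Byrd and Nocedal [1].

Section 2 collects the facts needed about (2). Section 3 states the algorithm and proves its convergence and complexity. Section 4 treats exact line searches and the lower bound, and Section 5 concludes.

## 2. Preliminaries

Write $f^*=\inf f\ge-\infty$, let $X^*$ be the solution set of (1), and let $p(x)$ be the minimizer $z$ in (2).

**Proposition 2.1** ([8, Chapter XV], [15, Theorem 2.1.5])
The function $F$ is convex and differentiable, with infimum $f^*$ and solution set $X^*$. Its gradient $g(x)=(x-p(x))/\lambda$ is Lipschitz continuous with modulus $1/\lambda$, and $g(x)=u$ if and only if $u\in\partial f(x-\lambda u)$. For all $x,z$,
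$$F(z)\ge F(x)+g(x)^T(z-x)+\frac\lambda2\|g(z)-g(x)\|^2.\tag{5}$$

Since $F(x)=f(p(x))+\frac\lambda2\|g(x)\|^2$ and $F$ is convex,
$$\frac\lambda2\|g(x)\|^2\le F(x)-f^*\le\|g(x)\|\operatorname{dist}(x,X^*),\tag{6}$$
where the second inequality requires $X^*\ne\emptyset$.

An *evaluation* at $x$ with accuracy $\varepsilon\ge0$ is a point $p^a$ such that
$$F^a:=f(p^a)+\frac1{2\lambda}\|p^a-x\|^2\le F(x)+\varepsilon .\tag{7}$$
The associated approximate gradient is $g^a=(x-p^a)/\lambda$.

**Proposition 2.2** ([4])
Every evaluation satisfies
$$F(x)\le F^a\le F(x)+\varepsilon,\qquad \|g^a-g(x)\|\le\sqrt{2\varepsilon/\lambda}.\tag{8}$$

Expanding a square shows that, for every $s\in R^n$,
$$F(x+s)\le f(p^a)+\frac1{2\lambda}\|p^a-x-s\|^2=F^a+s^Tg^a+\frac{\|s\|^2}{2\lambda}.\tag{9}$$

When $X^*\ne\emptyset$, we measure the level sets by the radius
$$R(h)=\sup\{\operatorname{dist}(x,X^*):F(x)\le f^*+h\},\qquad h>0.\tag{10}$$

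**Proposition 2.3**
Let $X^*\neq\emptyset$.

(i) $R(h)$ is nondecreasing and $R(h)/h$ is nonincreasing.

(ii) If $X^*$ is bounded, then all level sets of $F$ are bounded, and $R(h)\to0$ as $h\to0$.

(iii) If $f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2$ for some $\mu>0$ and all $x$, then $R(h)^2\le2\lambda\kappa h$ with $\kappa=1+1/(\lambda\mu)$.

*Proof*
(i) Let $\bar x$ be the projection of $x$ onto $X^*$ and let $0<\theta<1$. Replacing $x$ by $\bar x+\theta(x-\bar x)$ multiplies the distance by $\theta$ and the gap by at most $\theta$. Hence $R(\theta h)\ge\theta R(h)$. Monotonicity of $R$ is clear.

(ii) A finite convex function with one nonempty bounded level set has compact level sets. The limit follows by compactness.

(iii) By the triangle and Cauchy-Schwarz inequalities,
$$\operatorname{dist}(x,X^*)^2\le\Big(\frac1\mu+\lambda\Big)\Big(\mu\operatorname{dist}(p(x),X^*)^2+\frac{\|x-p(x)\|^2}{\lambda}\Big)\le2\lambda\kappa\,(F(x)-f^*).\qquad\square$$

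## 3. Algorithm

Denote the evaluation at $x_k$ by $p_k^a,F_k^a,g_k^a$ and its accuracy by $\varepsilon_k$. Put $G_k=\|g_k^a\|$ and $e_k=\sqrt{2\varepsilon_k/\lambda}$. The WYL directions are $d_0=-g_0^a$ and
$$d_{k+1}=-g^a_{k+1}+\beta_{k+1}d_k,\qquad \beta_{k+1}=\frac{(g^a_{k+1})^T\big(g^a_{k+1}-\frac{G_{k+1}}{G_k}g^a_k\big)}{G_k^2}.\tag{11}$$
The PRP formula is obtained by deleting the factor $G_{k+1}/G_k$. We shall work with the ratios
$$r_k=\frac{\|d_k\|}{G_k},\qquad m_k=\frac{\|d_k+g_k^a\|}{G_k},\qquad t_k=\frac{\|g^a_{k+1}-g^a_k\|}{G_k}.\tag{12}$$
Note that $|r_k-1|\le m_k$. The identity $2(\|u\|\|v\|-u^Tv)=\|v-u\|^2-(\|v\|-\|u\|)^2$ turns (11) into
$$m_{k+1}=\frac{r_k}2\Big(t_k^2-\Big(\frac{G_{k+1}}{G_k}-1\Big)^2\Big)\le\frac{r_kt_k^2}{2}.\tag{13}$$
For PRP, the Cauchy-Schwarz inequality gives $m_{k+1}\le r_kt_k$.

If $m_k\le\frac12$, then $\frac12\le r_k\le\frac32$ and $-2d_k^Tg_k^a\ge\|d_k\|^2+\frac34G_k^2$. Therefore
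$$m_k\le\tfrac12\quad\Longrightarrow\quad -d_k^Tg_k^a\ge\max\big\{\tfrac12G_k^2,\ \tfrac23\|d_k\|^2\big\}.\tag{14}$$

**Algorithm 3.1. Long-Step WYL Algorithm.**

*Step 0:* Choose $x_0\in R^n$, $\lambda>0$, $\sigma\in(0,1)$, $\rho\in[0,1)$ and $0<\omega\le\frac23(1-\sigma)$.

*Step 1:* Make an evaluation at $x_0$. Put $J_0=F_0^a$, $E_0=1$, $d_0=-g_0^a$ and $k=0$.

*Step 2:* Terminate if $G_k=0$.

*Step 3:* Find $\alpha_k\in R$ and an evaluation at $x_{k+1}=x_k+\alpha_kd_k$ such that
$$F^a_{k+1}\le J_k-\sigma|\alpha_kd_k^Tg_k^a|,\tag{15}$$
$$|\alpha_k|\ge\omega\lambda\quad\text{if } m_k\le\tfrac12.\tag{16}$$

*Step 4:* Put
$$E_{k+1}=\rho E_k+1,\qquad J_{k+1}=\frac{\rho E_kJ_k+F^a_{k+1}}{E_{k+1}}.\tag{17}$$

*Step 5:* Form $d_{k+1}$ from (11), increase $k$ by one, and return to Step 2.

**Remarks.**

(i) Conditions (15) and (17) are the rule of Zhang and Hager [21], which is monotone for $\rho=0$. When $d_k$ points uphill the step may be negative, as in [18]. The vector $d_k$ still enters (11) unchanged.

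(ii) For exact evaluations, a Wolfe step with curvature constant $\sigma_2\in(\sigma,1)$ satisfies $|\alpha_k|\|d_k\|^2\ge\lambda(1-\sigma_2)|d_k^Tg_k^a|$. By (14) it is admissible with $\omega=\frac23(1-\sigma_2)$. For small $\omega$, Lemma 3.1 also admits backtracking from (3), with the downhill sign and with any bounded positive estimates $L_k$ in place of $L$.

(iii) All results of this section except Corollary 3.1 also hold for the PRP formula, with the same proofs.

The quantitative results use the following accuracy condition.

**Assumption A.** At iteration $k$,

(i) $e_k\le G_k/50$;

(ii) $e_k\|\alpha_kd_k\|\le\lambda G_k^2/50+|\alpha_kd_k^Tg_k^a|$.

Both parts involve only computed quantities and hold trivially if $\varepsilon_k=0$. Part (i) is a standard relative error test; see [13]. Part (ii) places no limit on the step when the computed slope $|d_k^Tg_k^a|$ is at least its error bound $e_k\|d_k\|$.

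From (15) and (17) we have $1\le E_k\le1/(1-\rho)$ and $F^a_{k+1}\le J_{k+1}\le J_k$. Moreover,
$$J_k-F^a_{k+1}=E_{k+1}(J_k-J_{k+1}),\qquad J_{k+1}-F^a_{k+1}=\rho E_k(J_k-J_{k+1}).\tag{18}$$
Let $\bar J_k=J_k$ if $\rho=0$ or $k=0$, and $\bar J_k=J_{k-1}$ otherwise. Then
$$0\le Q_k:=(J_k-F_k^a)+(J_k-F^a_{k+1})\le\frac{\bar J_k-J_{k+1}}{1-\rho}.\tag{19}$$
We measure progress by $a_k=Q_k/(\lambda G_k^2)$.

The first lemma shows that the algorithm can be carried out.

**Lemma 3.1**
If $d_k^Tg_k^a=0$, then $\alpha_k=0$ is admissible in Step 3. Otherwise, take any trial step $s$ with $s\,d_k^Tg_k^a<0$, and with $|s|\ge\omega\lambda$ if $m_k\le\frac12$. At each trial point, use $p_k^a$ as the evaluation unless a point with a smaller value in (7) is found. Then finitely many halvings of $s$ give (15) and (16). In addition, Assumption A can be enforced at every iteration until an optimal point is reached.

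*Proof*
If $d_k^Tg_k^a=0$, then $m_k>\frac12$ by (14), and keeping the old evaluation gives (15).

Otherwise, (9) and $F_k^a\le J_k$ show that a trial step $\alpha$ is accepted once $|\alpha|\|d_k\|^2\le2(1-\sigma)\lambda|d_k^Tg_k^a|$. If $m_k\le\frac12$, then (14) yields $|\alpha_k|\ge\min\{|s|,\frac23(1-\sigma)\lambda\}\ge\omega\lambda$.

Suppose that A(i) holds at $k$. If $m_k\le\frac12$, then $e_k\|d_k\|\le|d_k^Tg_k^a|$, so A(ii) holds for every step. If $m_k>\frac12$, then A(ii) holds for small $|s|$ and is preserved by halving. At the accepted point, decrease $\varepsilon_{k+1}$ while retaining the best evaluation found. This preserves (15), and by (8) it gives A(i) as soon as $e_{k+1}\le\|g(x_{k+1})\|/51$. The point $x_0$ is treated in the same way. □

Next we bound the change of the gradient by the progress made.

**Lemma 3.2**
If Assumption A holds at $k$ and A(i) holds at $k+1$, then
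$$t_k^2\le\frac1{16}+\frac{5a_k}{\sigma}.\tag{20}$$

*Proof*
Let $s=\alpha_kd_k$ and $y=g(x_{k+1})-g(x_k)$. By A(i), $\varepsilon_k\le\lambda G_k^2/5000$. Using (5), (8), A(ii) and (15), we get
$$\begin{aligned}\frac\lambda2\|y\|^2&\le F(x_{k+1})-F(x_k)-s^Tg(x_k)\\&\le J_k-F_k^a+\varepsilon_k+|s^Tg_k^a|+e_k\|s\|\le\frac2\sigma Q_k+0.0202\,\lambda G_k^2.\end{aligned}$$
Thus $\tilde t=\|y\|/G_k$ satisfies $\tilde t^{\,2}\le4a_k/\sigma+0.0404$.

Since $G_{k+1}\le(1+t_k)G_k$, (8) and A(i) give $t_k\le\tilde t+(2+t_k)/50$. Hence
$$0.96\,t_k^2\le(\tilde t+0.04)^2\le1.2\,\tilde t^{\,2}+0.0096,$$
and so $t_k^2\le5a_k/\sigma+0.0605$. □

A single iteration may make no progress at all. The key lemma states that the progress is nevertheless sufficient on average.

**Lemma 3.3**
Let $G_k>0$ and A(i) hold for $j\le k\le N$, and let A(ii) hold for $j\le k<N$. Then
$$\sum_{k=j}^{N-1}\log\Big(1+\frac{12a_k}{\sigma\omega}\Big)\ge\frac{N-j}{12}-\log(1+m_j).\tag{21}$$

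*Proof*
Both $t^2/2$ and $t$ are at most $\frac18+2t^2$. So for either formula, $r_k\le1+m_k$ and (20) give
$$\frac{1+m_{k+1}}{1+m_k}\le\frac1{1+m_k}+\frac14+\frac{10a_k}\sigma .$$
If $m_k>\frac12$, the first term on the right is below $\frac23$. If $m_k\le\frac12$, then (14)–(16) give $a_k\ge\sigma\omega/2$, so that term is at most $1\le\frac23+a_k/(\sigma\omega)$. Since $\omega\le1$, in both cases
$$\frac{1+m_{k+1}}{1+m_k}\le\frac{11}{12}\Big(1+\frac{12a_k}{\sigma\omega}\Big).$$
Take logarithms and sum over $k$, using $m_N\ge0$ and $\log\frac{12}{11}\ge\frac1{12}$. □

We can now prove global convergence.

**Theorem 3.1**
Let $\{x_k\}$ be an infinite sequence generated by Algorithm 3.1. Suppose that one of the following holds:

(a) $X^*$ is nonempty and bounded, and $\varepsilon_k\to0$;

(b) Assumption A holds for all large $k$, and $\|x_k\|=O(\sqrt k)$;

(c) Assumption A holds for all large $k$, and $|\alpha_k|\|d_k\|^2\le K|d_k^Tg_k^a|$ for some constant $K$, however large.

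Then $F(x_k)\to f^*$, $f(p_k^a)\to f^*$, and every accumulation point of $\{x_k\}$ solves (1). If $f^*>-\infty$, then also $g(x_k)\to0$.

If we assume only that $f^*>-\infty$ and that Assumption A holds for all large $k$, then $\min_{k\le N}\|g(x_k)\|=o(N^{-1/2})$.

*Proof*
Let $J_\infty=\lim J_k\ge f^*$. Suppose first that $J_\infty$ is finite and that Assumption A holds for large $k$. Then $\sum Q_k<\infty$ by (19). For every large $j$, (21) and $\log(1+u)\le u$ give
$$\limsup_{N\to\infty}\ N\min_{k\le N}G_k^2\le\frac{144}{\sigma\omega\lambda}\sum_{k\ge j}Q_k .$$
Letting $j\to\infty$, we obtain
$$\min_{k\le N}G_k=o(N^{-1/2}).\tag{22}$$
Since all $G_k$ are positive and $\|g(x_k)\|\le1.02\,G_k$ for large $k$, this proves the last assertion.

Both $F(x_k)$ and $f(p_k^a)$ lie between $f^*$ and $J_k$. By (6) and the continuity of $F$, it remains to show that $J_\infty=f^*$. Suppose that $J_\infty>f^*$. Then $\sum Q_k<\infty$, and hence $F_k^a\to J_\infty$.

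In case (b), choose $z$ and $c>0$ such that $F_k^a-F(z)\ge c$ for large $k$. Convexity and A(i) give
$$c\le\varepsilon_k+\|g(x_k)\|\|x_k-z\|\le\lambda G_k^2+2G_k\|x_k-z\|.$$
Thus $\liminf\sqrt k\,G_k>0$, which contradicts (22).

In case (c), (15) gives $\|x_{k+1}-x_k\|^2\le KQ_k/\sigma$. These numbers are summable, so $\|x_k\|=O(\sqrt k)$ by the Cauchy-Schwarz inequality. This is case (b).

In case (a), the iterates lie in the bounded set $\{F\le J_0\}$, and $F(x_k)\to J_\infty>f^*$. By (6), $\|g(x_k)\|$ is bounded away from zero for large $k$. Since $e_k\to0$ and the steps $x_{k+1}-x_k$ are bounded, Assumption A holds for large $k$. This is again case (b). □

The algorithm of [9] uses (11) and (17) with $\rho\in[0,1]$. Its accuracies satisfy $\varepsilon_{k+1}\le\tau_kG_k^2$ with $\tau_k\to0$, and it halves (3) until $F^a_{k+1}\le J_k+\sigma\alpha_kd_k^Tg_k^a$. The next result contains [9, Theorem 3.1]. It does not assume $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$.

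**Corollary 3.1**
Let $\{x_k\}$ be an infinite sequence generated by the algorithm of [9], with any $\rho\in[0,1]$, and let (4) hold for all large $k$. Then the conclusions of Theorem 3.1 hold.

*Proof*
All indices below are large. With $\theta=(1-\xi)/2<\frac12$, (3) and (4) give $r_kt_k\le\theta$.

If $r_k\le\theta/2$, then $m_{k+1}\le2\theta-2r_k$. Indeed, for $t_k\le2$, (13) gives $m_{k+1}\le2r_k$. For $t_k>2$ we have $G_{k+1}/G_k-1\ge t_k-2$, and (13) gives $m_{k+1}\le2r_k(t_k-1)$. Consequently $r_{k+1}\ge1-m_{k+1}>2r_k$.

So $r_k>\theta/2$ for some $k$, and then $m_{k+1}\le\theta^2/(2r_k)<\frac12$. Moreover, $m_k\le\frac12$ implies $m_{k+1}\le\theta^2<\frac14$. Hence eventually $m_k\le\frac14$, so that
$$\tfrac34\le r_k\le\tfrac54,\qquad \tfrac34G_k^2\le-d_k^Tg_k^a\le\tfrac54G_k^2,\qquad G_{k+1}\ge(1-t_k)G_k\ge\tfrac13G_k .$$
It follows that $F_k^a\le J_k$, $e_k=o(G_k)$ and $\|\alpha_kd_k\|=O(G_k)$. Thus Assumption A and the step bound in (c) hold.

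By (8) and (9), a trial step $\alpha$ is accepted whenever $\frac34(1-\sigma)\alpha-\alpha^2/\lambda\ge\tau_k$. Fix $\underline\alpha\in(0,(1-\sigma)\lambda/4]$ below all the $s_k$. Some trial step lies in $[\underline\alpha,2\underline\alpha]$, and for large $k$ it is acceptable. Hence $\alpha_k\ge\underline\alpha$. Finally, convexity gives
$$F^a_{k+1}-F_k^a\le\alpha_kd_k^Tg(x_{k+1})+\varepsilon_{k+1}\le\Big(-\frac34+r_kt_k+o(1)\Big)\alpha_kG_k^2\le-\frac16|\alpha_kd_k^Tg_k^a| .$$

A tail of the sequence therefore satisfies (15)–(17) with $\rho=0$, $\sigma=\frac16$ and some $\omega>0$. The proof of Theorem 3.1 does not use the choice of the first direction, so case (c) applies to this tail. □

We turn to complexity. Put $h_k=F_k^a-f^*$, which bounds both $f(p_k^a)-f^*$ and $F(x_k)-f^*$ from above. Define
$$R_0=R(h_0),\qquad M=\frac{576}{(1-\rho)\sigma\omega},\qquad B(\delta)=\begin{cases}0,&\rho=0,\\[2pt] \dfrac{24}{1-\rho}\Big(1+\log\dfrac{h_0}\delta\Big)\log\dfrac{h_0}\delta,&\rho>0.\end{cases}$$

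**Theorem 3.2**
Let $X^*\ne\emptyset$, $R_0<\infty$ and $\delta>0$, and let Assumption A hold at every iteration of Algorithm 3.1.

(i) If $h_k\ge\delta$ for $k=0,\dots,N$, then
$$N\le\frac M\lambda\int_\delta^{h_0}\frac{R(h)^2}{h^2}\,dh+B(\delta)\le\frac{MR_0^2}{\lambda\delta}+B(\delta).\tag{23}$$
If $X^*$ is bounded, the first bound is $o(1/\delta)$ as $\delta\to0$.

(ii) If, in addition to the hypothesis of (i), the quadratic growth condition
$$R(h)^2\le2\lambda\kappa h\qquad(0<h\le h_0)\tag{24}$$
holds, then $N\le2M\kappa\log(h_0/\delta)+B(\delta)$.

(iii) If $\|g(x_k)\|\ge\delta$ for $k=0,\dots,N$, then $N\le2MR_0/(\lambda\delta)+B(\lambda\delta^2/2)$.

*Proof*
Let $\psi$ be positive and nondecreasing on $(0,h_0]$, with $\psi(h)/h$ nonincreasing. We first show that if $h_k\ge\delta$ and $G_k\ge\psi(h_k)$ for all $k\le N$, then
$$N\le\frac M{2\lambda}\int_\delta^{h_0}\frac{dh}{\psi(h)^2}+B(\delta).\tag{25}$$

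Put $H_k=J_k-f^*$, $\bar H_k=\bar J_k-f^*$ and $\nu_k=\bar H_k/h_k$. Then $\delta\le h_k\le H_k\le\bar H_k\le h_0$ and $G_k\ge\psi(\bar H_k)/\nu_k$. For $u\ge0$ and $\nu\ge1$ we have $\log(1+u\nu^2)\le u+2\log\nu$. So by (19),
$$\log\Big(1+\frac{12a_k}{\sigma\omega}\Big)\le\frac{12}{(1-\rho)\sigma\omega\lambda}\int_{H_{k+1}}^{\bar H_k}\frac{dh}{\psi(h)^2}+2\log\nu_k .$$
For $k<N$, the intervals of integration lie in $[\delta,h_0]$ and cover almost every point at most twice. Since $m_0=0$, (21) gives
$$N\le\frac M{2\lambda}\int_\delta^{h_0}\frac{dh}{\psi(h)^2}+24\sum_{k<N}\log\nu_k .$$

If $\rho=0$ or $k=0$, then $\nu_k=1$. Otherwise (18) gives
$$1-\frac1{\nu_k}=E_k\Big(1-\frac{H_k}{H_{k-1}}\Big)\le\frac1{1-\rho}\log\frac{H_{k-1}}{H_k}.$$
The inequality $\log\nu\le\nu-1$ is equivalent to $\log\nu\le(1-1/\nu)(1+\log\nu)$. As $\nu_k\le h_0/\delta$, summation yields $24\sum_{k<N}\log\nu_k\le B(\delta)$. This proves (25).

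By A(i), $e_k\le\|g(x_k)\|/49$, so (6) gives $\varepsilon_k\le(F(x_k)-f^*)/49^2$. Using (6) again,
$$h_k\le(1+49^{-2})\|g(x_k)\|R(h_k)\le\sqrt2\,G_kR(h_k).$$
By Proposition 2.3(i), we may take $\psi(h)=h/(\sqrt2R(h))$ in (25). This gives (23). The $o(1/\delta)$ statement follows from Proposition 2.3(ii), and (ii) follows by integration.

For (iii), take $\psi(h)=\max\{\delta,h/R_0\}/\sqrt2$, for which $\int_0^\infty\psi^{-2}=4R_0/\delta$. By (6), $h_k\ge\lambda\delta^2/2$, so (25) applies with this lower bound on $h_k$. □

## 4. Worst-Case Results

In this section the evaluations are exact and $\alpha_k$ minimizes $F$ along $d_k$. Such steps need not satisfy (15), but the same idea applies and gives small constants. We write $g_k=g(x_k)$.

**Theorem 4.1**
Let $X^*\ne\emptyset$, and let $x_0,\dots,x_N$, $N\ge1$, be generated with exact evaluations and exact line searches. Put $c=2\sqrt2-2$ for WYL and $c=1$ for PRP. Then
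$$F(x_N)-f^*\le\frac{2R_0^2}{c\lambda N}.$$
If, for some $q\in(0,1]$,
$$\lambda\|g(x)\|^2\ge2q\,(F(x)-f^*)\quad\text{whenever }F(x)\le F(x_0),\tag{26}$$
then $F(x_N)-f^*\le(1-cq)^N(F(x_0)-f^*)$.

*Proof*
We may assume that $g_k\neq0$ for $k\le N$. From $d_k^Tg_{k+1}=0$ we get $d_k^Tg_k=-G_k^2$ and $r_{k+1}^2=1+m_{k+1}^2$. Inequality (5) with $x=x_{k+1}$ and $z=x_k$ gives
$$h_k-h_{k+1}\ge\frac\lambda2t_k^2G_k^2.\tag{27}$$

The vector $(g_{k+1}-g_k)/G_k$ has norm $t_k$, and its component along $d_k$ is $1/r_k$. Hence $r_kt_k\ge1$, and for WYL (13) gives
$$r_{k+1}^2\le r_k^2\big(t_k^2+t_k^4/4\big).$$
For PRP, the component of the same vector along $g_{k+1}$ has modulus $m_{k+1}/r_k$. Since $g_{k+1}\perp d_k$, Bessel's inequality gives $r_{k+1}^2\le r_k^2t_k^2$.

Let $T$ be the mean of $t_0^2,\dots,t_{N-1}^2$. We have $r_N\ge1=r_0$, and the functions $\log(u+u^2/4)$ and $\log u$ are concave. By Jensen's inequality, $T+T^2/4\ge1$ for WYL and $T\ge1$ for PRP. In both cases $T\ge c$.

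By (6) and (27), $1/h_{k+1}-1/h_k\ge\lambda t_k^2/(2R_0^2)$, and summation gives the first bound. Under (26) we have $0\le h_{k+1}/h_k\le1-qt_k^2$. The arithmetic-geometric mean inequality then gives $h_N\le(1-qT)^Nh_0\le(1-cq)^Nh_0$. □

By (6), condition (24) implies (26) with $q=1/(4\kappa)$. The proof uses only (5) and (6), so it applies to every convex $F$ whose gradient is Lipschitz continuous with modulus $1/\lambda$. If this $F$ is $\mu$-strongly convex, then (26) holds with the inverse condition number $q=\lambda\mu$. Thus PRP needs at most $\lceil q^{-1}\log(h_0/\delta)\rceil$ iterations, compared with order $q^{-2}\log(h_0/\delta)$ in [3].

It is known that nonlinear conjugate gradient methods can be as slow as steepest descent [3, 14]. We give an explicit nonsmooth example that covers WYL and matches the bounds above. The use of a periodic orbit is in the spirit of Powell [17] and of the roots-of-unity cycles in [6].

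**Theorem 4.2**
For every $\lambda>0$ and $N\ge1$ there are a convex $f:R^3\to R$ and a point $x_0$, with $X^*\ne\emptyset$ and $R_0<\infty$, such that the following holds. With exact evaluations and exact line searches, the WYL and PRP iterates $x_1,\dots,x_N$ are uniquely determined and coincide, and
$$h_N\ge\frac{R_0^2}{4000\,\lambda N},\qquad \min_{k\le N}\|g_k\|\ge\frac{R_0}{136\,\lambda N}.$$
Moreover, (24) holds with $\kappa=289N$, while $h_N\ge h_0/7$. The steps satisfy (15) and (16) whenever $\sigma\le\frac14$.

*Proof*
*The directions.* Let $b=(\sqrt5-1)/2$, so that $b^2+b=1$, and let $\Delta=(2-b)/5=0.276\ldots$. For integers $k$ define
$$u_k=\frac1{\sqrt{b+1/2}}\Big(\sqrt{b-1/2},\ \cos\frac{2\pi k}5,\ \sin\frac{2\pi k}5\Big),\qquad w_k=-\sum_{i\ge0}b^iu_{k-i}.$$
Both sequences have period 5, and $w_k=-u_k+bw_{k-1}$. The products $\Gamma_i=u_{k+i}^Tu_k$, $P_i=u_{k+i}^Tw_k$ and $S_i=w_{k+i}^Tw_k$ do not depend on $k$. They are listed in Table 1.

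The row $\Gamma_i$ follows from $\cos\frac{2\pi}5=\frac b2$ and $\cos\frac{4\pi}5=-\frac{1+b}2$. The next two rows are the unique periodic solutions of $P_i=-\Gamma_i+bP_{i+1}$ and $S_i=-P_i+bS_{i-1}$. The last row defines a periodic sequence satisfying $V_{i-1}=V_i+P_i+\Delta$.

Table 1. Data of the periodic orbit.

| $i \bmod 5$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $\Gamma_i$ | $1$ | $b^2$ | $-b$ | $-b$ | $b^2$ |
| $P_i$ | $-1$ | $0$ | $b$ | $0$ | $-1$ |
| $S_i$ | $1+b$ | $1$ | $0$ | $0$ | $1$ |
| $V_i$ | $0$ | $-\Delta$ | $-2\Delta-b$ | $-3\Delta-b$ | $\Delta-1$ |

*The function.* Put $\alpha=20\lambda$, $x_0=0$ and $x_{k+1}=x_k+\alpha w_k$. Consider the six affine functions
$$l_j(x)=u_j^Tx+\alpha V_j\quad(j \bmod 5),\qquad l_*(x)=\alpha-w_0^Tx.$$
By induction,
$$l_j(x_k)=\alpha(V_{j-k}-k\Delta),\qquad l_*(x_k)=\alpha\Big(1-\sum_{i=0}^{k-1}S_i\Big).$$
For $k\ge1$ we have $\sum_{i=0}^{k-1}S_i-1\ge(k+1)\Delta$. This is read from the table for $k\le5$, and each further period adds $3+b>5\Delta$ to the left side. Hence $l_*$ is the largest of the six functions at $x_0$, and $l_k$ is the largest at $x_k$ for $k\ge1$. In each case the margin is at least $\alpha\Delta>5\lambda$.

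Let $p_0=x_0+\lambda w_0$, and $p_k=x_k-\lambda u_k$ for $k\ge1$. All six gradients have squared norm below 2, so the same functions are largest at the points $p_k$, with margin above $\lambda$.

Let $v=w_0+\dots+w_4$. For $j=1,\dots,5$, let $A_j$ be the line through $p_j$ parallel to $v$. It contains every $p_k$ with $k\ge1$ and $k\equiv j \pmod 5$. We can therefore choose $\eta>0$ such that $\eta\operatorname{dist}(p_k,A_j)\le\lambda$ for all $k$ and $j$. Define
$$f(x)=\max\Big\{-2N\alpha\Delta,\ \ l_*(x),\ \ \max_{1\le j\le5}\big(l_j(x)+\eta\operatorname{dist}(x,A_j)\big)\Big\}.$$
Then $l_*$ supports $f$ at $p_0$, and $l_k$ supports $f$ at $p_k$ for $1\le k\le N$. By Proposition 2.1,
$$g_0=-w_0,\quad F(x_0)=\alpha-\tfrac\lambda2(1+b),\qquad g_k=u_k,\quad F(x_k)=-k\alpha\Delta-\tfrac\lambda2\quad(1\le k\le N).\tag{28}$$

*The iterates.* Since $g_1^Tg_0=0$, both formulas give $\beta_1=1/(1+b)=b$. For $2\le k\le N$ both give $\beta_k=1-b^2=b$. Hence $d_k=w_k$. As $d_k^Tg_{k+1}=P_1=0$, the point $x_{k+1}$ minimizes $F$ on the search line. Conditions (15) and (16) for $\sigma\le\frac14$ follow from (28) and $\Delta>\frac14$.

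Let $x'$ be any minimizer on the same line. By (5), $g(x')=u_{k+1}$, and so $f(p(x'))=f(p_{k+1})=l_{k+1}(p(x'))$. This forces $p(x')$ to lie on the line $A_j$ through $p_{k+1}$. Thus $x'-x_{k+1}$ is parallel to $v$ and orthogonal to $u_{k+1}$. Since $u_{k+1}^Tv=-5\Delta\ne0$, we get $x'=x_{k+1}$.

*The estimates.* We have $u_j^Tv=-5\Delta$, $w_0^Tv=3+b>5\Delta$ and $\|v\|=\sqrt{5(3+b)}<20\Delta$. So moving along $v$ decreases every nonconstant piece of $f$ by at least $\frac14$ per unit length. It follows that $f^*=-2N\alpha\Delta$ and $\operatorname{dist}(x,X^*)\le4(f(x)-f^*)$. Applying this at $p(x)$ gives
$$R(h)\le4h+\sqrt{2\lambda h}.$$
By (28), $h_0\le32N\lambda$, $h_N\ge5N\lambda$, and $\|g_k\|\ge1$ for $k\le N$. Therefore $R_0\le136N\lambda$, and $R(h)^2\le578N\lambda h$ for $h\le h_0$. All the stated inequalities follow. □

## 5. Conclusions

For convex problems, the WYL algorithm on the Moreau-Yosida regularization needs neither the step cap of [9] nor descent directions. With the step rule (15)–(16) and $\rho<1$, it converges whenever the solution set is nonempty and bounded and the evaluation errors tend to zero. Under Assumption A and a finite level-set radius, its iteration bounds have the orders of the gradient method, up to an additive squared logarithm for nonmonotone searches. The same holds for PRP. With exact evaluations and line searches, the worst-case error of both methods has order $R_0^2/(\lambda N)$.

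We have not proved convergence of the whole sequence $\{x_k\}$ when there are several solutions, and the case $\rho=1$ is covered only for the capped steps of [9]. The constants have not been optimized, and no numerical experiments are reported.

## REFERENCES

1. R.H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM Journal on Numerical Analysis, vol. 26, pp. 727-739, 1989.
2. R. Chan-Renous-Legoubin and C.W. Royer, *A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression*, EURO Journal on Computational Optimization, vol. 10, 100044, 2022.
3. S. Das Gupta, R.M. Freund, X.A. Sun and A. Taylor, *Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses*, arXiv:2301.01530, 2023.
4. M. Fukushima and L. Qi, *A globally and superlinearly convergent algorithm for nonsmooth convex minimization*, SIAM Journal on Optimization, vol. 6, pp. 1106-1120, 1996.
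5. J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM Journal on Optimization, vol. 2, pp. 21-42, 1992.
6. B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, arXiv:2307.11291, 2023.
7. L. Grippo and S. Lucidi, *A globally convergent version of the Polak-Ribière conjugate gradient method*, Mathematical Programming, vol. 78, pp. 375-391, 1997.
8. J.B. Hiriart-Urruty and C. Lemaréchal, *Convex Analysis and Minimization Algorithms*, Berlin, Springer, 1993.
9. Y. Hu, L. Liu and Y. Wang, *Wei-Yao-Liu conjugate gradient algorithm for nonsmooth convex optimization problems*, Statistics, Optimization & Information Computing, vol. 8, 2020.
10. H. Huang, Z. Wei and S. Yao, *The proof of the sufficient descent condition of the Wei-Yao-Liu conjugate gradient method under the strong Wolfe-Powell line search*, Applied Mathematics and Computation, vol. 189, pp. 1241-1245, 2007.
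11. Jauny and G. Kumar, *A Wolfe-type spectral conjugate gradient method for nonsmooth convex optimization problems*, arXiv:2608.11689, 2026.
12. S. Karimi and S. Vavasis, *Nonlinear conjugate gradient for smooth convex functions*, arXiv:2111.11613, 2021.
13. P.D. Khanh, B.S. Mordukhovich and D.B. Tran, *A new inexact gradient descent method with applications to nonsmooth convex optimization*, arXiv:2303.08785, 2023.
14. A.S. Nemirovsky and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, New York, Wiley, 1983.
15. Y. Nesterov, *Introductory Lectures on Convex Optimization*, Boston, Kluwer, 2004.
16. M.J.D. Powell, *Some global convergence properties of a variable metric algorithm for minimization without exact line searches*, SIAM-AMS Proceedings, vol. 9, pp. 53-72, 1976.
17. M.J.D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics, vol. 1066, pp. 122-141, 1984.
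18. J. Sun and J. Zhang, *Global convergence of conjugate gradient methods without line search*, Annals of Operations Research, vol. 103, pp. 161-173, 2001.
19. Z. Wei, S. Yao and L. Liu, *The convergence properties of some new conjugate gradient methods*, Applied Mathematics and Computation, vol. 183, pp. 1341-1350, 2006.
20. G. Yuan, Z. Wei and G. Li, *A modified Polak-Ribière-Polyak conjugate gradient algorithm for nonsmooth convex programs*, Journal of Computational and Applied Mathematics, vol. 255, pp. 86-96, 2014.
21. H. Zhang and W.W. Hager, *A nonmonotone line search technique and its application to unconstrained optimization*, SIAM Journal on Optimization, vol. 14, pp. 1043-1056, 2004.
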